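\documentclass[12pt]{article}

\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\st}{s.t.}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Prob}{Prob}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}

\title{The Size of Exact Diagonal Reformulations \\ of Random Nonconvex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every quadratically constrained quadratic program (QCQP) can be made diagonal by adding variables, and Burer and Ye used such a lifting to study when the Shor semidefinite relaxation is exact. We ask how many variables a lifting needs in order to preserve exactness. Consider a random linear objective over the unit ball of $\RR^n$ cut by $m\le\alpha n$ Gaussian quadratic constraints, where $\alpha$ is a small constant. Here the Shor relaxation is exact with high probability, and we show that the answer is $\exp(\Theta(m^2/n))$, up to a polynomial factor. Thus polynomial size suffices if and only if $m=O(\sqrt{n\log n})$. The lower bound allows nonlinear auxiliary variables and any number of constraints, all tailored to the feasible set. It extends to general semidefinite relaxations: when $m$ is proportional to $n$, exactness requires a block of order $\Omega(n)$ or exponentially many blocks. In that regime we also prove that every linear or second-order cone relaxation of polynomial size misses the optimal value by $1/\mathrm{polylog}(n)$ with high probability.
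\end{abstract}

\section{Introduction}

We consider the {\em quadratically constrained quadratic program\/} (QCQP)
\begin{align}
\max \ \ & c^Tx \label{equ:qcqp}\\
\st \ \ & x^TA_ix\le 0 \ \ \forall\ i=1,\ldots,m, \qquad x^Tx\le 1, \nonumber
\end{align}
where $x\in\RR^n$ and the matrices $A_i$ are symmetric and typically indefinite. Let $F$ be its feasible set, and for $R\subseteq\RR^n$ let $h_R(c):=\sup\{c^Tx: x\in R\}$. A relaxation $R\supseteq F$ is {\em exact for $c$\/} if $h_R(c)=h_F(c)$. The standard choice of $R$ comes from projecting onto $x$ the Shor relaxation \cite{Shor}
\begin{align}
\max \ \ & c^Tx \label{equ:shor}\\
\st \ \ & A_i\bullet X\le 0 \ \ \forall\ i=1,\ldots,m, \qquad \tr X\le 1, \qquad X\succeq xx^T, \nonumber
\end{align}
in which $\bullet$ denotes the trace inner product.

\subsection{Exactness and diagonalization}

A QCQP is {\em diagonal\/} if it contains no product of two distinct variables. In its Shor relaxation, $X\succeq xx^T$ can be replaced by the inequalities $X_{jj}\ge x_j^2$. The relaxation is then a second-order cone program, and its exactness is comparatively well understood \cite{BY,Loc}. Burer and Ye \cite{BY} pass from general to diagonal QCQPs by adding the coordinates of $x$ in an eigenbasis of each $A_i$, for a total of $n(m+1)$ variables. Wang and Jiang \cite{WJ} study when a few extra dimensions suffice to diagonalize. A lifting can weaken the relaxation, however, and so we ask: {\em how many variables does it take to diagonalize a QCQP without losing exactness?}

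We allow very general liftings. A {\em diagonal reformulation\/} of $F$ is a set $G\subseteq\RR^N$, described by finitely many diagonal quadratic inequalities with arbitrary linear and constant terms, together with an affine map $\pi$ such that $\pi(G)=F$. It may depend on $A_1,\ldots,A_m$ in any way, and need not be efficiently computable. It may not depend on $c$, since otherwise one could simply add the cut $c^Tx\le h_F(c)$. We measure its quality by the probability that its Shor relaxation is exact for a random $c$.

Our main result, Theorem \ref{the:random}, answers the question when the $A_i$ are independent Gaussian matrices and $m\le\alpha n$. The relaxation (\ref{equ:shor}) is then exact for almost all objectives, while
\[
\exp\big(\Theta(m^2/n)\big)
\]
variables are necessary and, up to a polynomial factor, sufficient for a diagonal reformulation to be exact for half of them. Section \ref{sec:diag} gives the construction and Section \ref{sec:general} the lower bound, both under deterministic assumptions on the data. The lower bound covers every relaxation built from small semidefinite blocks. Section \ref{sec:random} verifies the assumptions for random data. It also shows that, for $m$ proportional to $n$, small relaxations fail by a substantial margin (Theorem \ref{the:gap}).

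These results bear on the proof of Theorem 3 in the November 2018 version of \cite{BY}; a correction to that paper appeared later \cite{BYc}. The proof asserts that the eigenbasis lifting has an exact relaxation with high probability when the $A_i$ have Gaussian eigenvalues and $m$ is polynomial in $n$. We show that, for uniformly random eigenvectors and, say, $m=\lfloor n^{3/4}\rfloor$, no diagonal reformulation of polynomial size has this property. Exactness of the Shor relaxation itself was proved for a Gaussian model with $m$ fixed by Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK}. For us it is only a baseline, which we obtain by a perturbation argument in the spirit of \cite{CAPT}.

\subsection{Size bounds for relaxations}

Lower bounds for lifted formulations rest on the factorization theorems of \cite{Yan,GPT}. Strong bounds are known for polytopes arising from hard combinatorial problems \cite{FP,LRS,KL}. Fawzi \cite{Faw19} and Averkov \cite{Ave} show that semidefinite cones have no exact representation by smaller blocks. Such results do not say how large a formulation must be if it may fail on half of the objectives.

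Closest to our work are the bounds on approximating the semidefinite cone by polyhedra \cite{BFPS,Faw21} and by small blocks \cite{SP}. Song and Parrilo \cite{SP} prove that a constant-factor approximation by blocks of order $d$ needs $\exp(\Omega(\min\{\sqrt n,n/d\}))$ blocks, and that $\exp(\Omega(\min\{n^{1/3},\sqrt{n/d}\}))$ are needed on average over objectives. They point out that these bounds do not cover approximations that use the problem data. Our bounds concern a single random feasible set, all of whose data may be used, and for exactness they have the right exponent. For another comparison, the unit ball has a lifted description by one block of order about $2\sqrt n$ \cite{LS}. We show that adding $\alpha n$ random quadratic constraints raises the required order to $\Omega(n)$, so that (\ref{equ:shor}) is optimal up to a constant factor.

\subsection{Assumptions and basic setup}

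The objective $c$ is always distributed as $N(0,I/n)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $B_V$ for the restriction of a quadratic form $B$ to a subspace $V$. Define $\epsilon:=\sqrt{m/n}$ and
\begin{gather*}
A(y):=\sum_i y_iA_i,\qquad S(y):=I+A(y),\qquad q(x):=(x^TA_ix)_{i=1}^m,\\
J(x):=[A_1x,\ldots,A_mx],\qquad \hat J(x):=[x,J(x)].
\end{gather*}
Then $J(x)y=A(y)x$ and $q(x)-q(x')=J(x+x')^T(x-x')$. Sections \ref{sec:diag} and \ref{sec:general} use the following assumptions, in which $\eta>0$ is a sufficiently small absolute constant.

\begin{assumption}\label{ass:op}
For some $K\ge1$ and all $y$, $\|A(y)\|\le K\|y\|$.
\end{assumption}

\begin{assumption}\label{ass:frob}
$\big|\,\|A(y)\|_F^2-n\|y\|^2\big|\le\eta n\|y\|^2$ for all $y$, and $\sum_i(\tr A_i)^2\le 2mn$.
\end{assumption}

\begin{assumption}\label{ass:size}
$m\ge1/\eta$ and $K\epsilon\le\eta$.
\end{assumption}

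\noindent The letter $\gamma$ denotes a positive absolute constant that may change between occurrences. Neither $\gamma$ nor the constants in $O(\cdot)$ depend on $\eta$. The assumptions imply $\|J(x)\|\le K\|x\|$ and, for every subspace $V$ of codimension at most $m+1$,
\begin{equation}\label{equ:restrict}
\|A(y)_V\|_F^2\ \ge\ \|A(y)\|_F^2-2(m+1)K^2\|y\|^2\ \ge\ \tfrac n2\|y\|^2.
\end{equation}
Standard facts on nets, concentration and Gaussian matrices can be found in \cite{Ver}.

\section{Diagonal Reformulations}\label{sec:diag}

Call $(p,y)$ a {\em certificate\/} for $c$ if
\[
c=S(y)p,\qquad p\ne0,\qquad y\ge0,\qquad q(p)\le0,\qquad y^Tq(p)=0,\qquad \|A(y)\|\le\tfrac12.
\]
This parametrization of objectives by solutions and multipliers follows \cite{CHS}.

\begin{lemma}\label{lem:cert}
If $(p,y)$ is a certificate for $c$ and $x:=p/\|p\|$, then $(x,xx^T)$ is the unique optimal solution of (\ref{equ:shor}), and $h_F(c)=\|p\|$.
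\end{lemma}

\begin{proof}
We have $x\in F$, $x^TS(y)x=1$ and $c^Tx=\|p\|$. For $(z,Z)$ feasible in (\ref{equ:shor}),
\[
0\le S(y)\bullet\big(Z-zz^T+(z-x)(z-x)^T\big)=S(y)\bullet Z-\frac{2c^Tz}{\|p\|}+1\le 2-\frac{2c^Tz}{\|p\|}.
\]
Hence $c^Tz\le\|p\|$. Since $S(y)\succ0$, equality forces $z=x$ and $Z=xx^T$.
\end{proof}

\begin{lemma}\label{lem:typical}
There are absolute constants $\kappa,\beta>0$ such that, with probability at least $1-e^{-\gamma m}$, the objective $c$ has a certificate for which $\|y\|\le\kappa\epsilon$, the singular values of $\hat J(p)$ lie in $[\frac34,\frac54]$, and at least $\beta m$ entries of $q(p)$ vanish.
\end{lemma}

\begin{proof}
The Hanson--Wright inequality states that
\[
\Prob\big(|c^TBc-\tr B/n|>t\big)\le2\exp\big(-\gamma\min\{n^2t^2/\|B\|_F^2,\ nt/\|B\|\}\big).
\]
Apply it to $B=A(u)$ with $t=O(\epsilon)$, and to $B=A(u)^2$ and $B=I$ with $t=O(\eta)$, where $u$ runs over a $\frac14$-net of the unit sphere with at most $9^m$ points. For a suitable $\kappa$, with probability at least $1-e^{-\gamma m}$ we get
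\begin{equation}\label{equ:good}
\|q(c)\|\le\kappa\epsilon/2,\qquad \|\hat J(c)^T\hat J(c)-I\|=O(\eta).
\end{equation}
Assume (\ref{equ:good}). For $y\ge0$ with $\|y\|\le\kappa\epsilon$ we have $\|A(y)\|\le\kappa\eta\le\frac12$. Put $p:=S(y)^{-1}c$. Then $c-p=S(y)^{-1}J(c)y$ has norm $O(\epsilon)$, so $\|\hat J(p)-\hat J(c)\|=O(\eta)$, which gives the claim about singular values. Since also $c-p=J(p)y$,
\begin{equation}\label{equ:qp}
q(p)=q(c)-J(c+p)^TJ(p)y=q(c)-2y+e,\qquad \|e\|=O(\eta)\|y\|.
\end{equation}
Now choose such a $y$ to minimize $c^TS(y)^{-1}c$, whose gradient is $-q(p)$. If $\|y\|=\kappa\epsilon$, then (\ref{equ:good})--(\ref{equ:qp}) give $y^Tq(p)<0$, so shrinking $y$ would decrease the function. Hence the norm constraint is inactive, and the first-order conditions say that $(p,y)$ is a certificate.

It remains to count active constraints. At least half of the indices have $|\tr A_i|\le2\sqrt n$. For these, $\sqrt n\,q_i(c)$ has mean at least $-2$ and variance at least $1$, and it is a combination of independent $\chi^2_1$ variables with coefficients of magnitude at most $K/\sqrt n\le\eta$. By the Berry--Esseen theorem, $q_i(c)\ge n^{-1/2}$ with probability at least $10^{-3}$. Put $\beta:=10^{-4}$. Let $\mathcal B$ be the set of $c'$ such that $\|J(c')\|\le2$ and at least $2\beta m$ entries of $q(c')$ are at least $n^{-1/2}$. The expected number of such entries exceeds $4\beta m$, so $\Prob(\mathcal B)\ge2\beta-e^{-\gamma m}\ge\beta$.

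By Gaussian concentration, with probability at least $1-e^{-\gamma m}$ some $c'\in\mathcal B$ lies within $\sqrt\beta\,\epsilon/8$ of $c$. Then
\[
\|q(c)+e-q(c')\|\le\sqrt\beta\,\epsilon/2+O(\eta\epsilon)\le\sqrt{\beta m/n},
\]
so at least $\beta m$ entries of $q(c)+e$ are positive. For each of them (\ref{equ:qp}) gives $y_i>0$, and therefore $q_i(p)=0$.
\end{proof}

So (\ref{equ:shor}) is exact with high probability. To retain this, it suffices to diagonalize finitely many convex Lagrangians whose multipliers surround the typical $y$. We choose them by a classical blocking device from the geometry of normed spaces; compare \cite{FJ}.

\begin{theorem}\label{the:upper}
$F$ has a diagonal reformulation with at most $mn\exp(O(1+K^2m^2/n))$ variables and constraints whose Shor relaxation is exact with probability at least $1-e^{-\gamma m}$.
\end{theorem}

\begin{proof}
Split the $m$ coordinates into $g:=\min\{m,\lfloor(2\kappa K\epsilon)^{-2}\rfloor\}$ groups of size at most $k:=\lceil m/g\rceil=O(1+K^2m^2/n)$. For each group take a $\frac12$-net, with at most $5^k$ points, of the unit sphere of its coordinate subspace. Let $\mathcal N\subset\RR^m$ be the union of these nets, scaled by $1/K$. Then $S(u)\succeq0$ for $u\in\mathcal N$. Consider the diagonal system
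\[
w_0=x^Tx,\quad w_0\le1,\quad w\le0,\qquad z_u=S(u)^{1/2}x,\quad w_0+u^Tw=z_u^Tz_u\quad\forall\ u\in\mathcal N.
\]
As $\mathcal N$ spans $\RR^m$, the equations force $w=q(x)$. So the system projects onto $F$, and it has the stated size. Its Shor relaxation implies $x^TS(u)x\le w_0+u^Tw$ for all $u$ in the convex hull of $\mathcal N$.

Take the certificate from Lemma \ref{lem:typical}, and let $y^{(1)},\ldots,y^{(g)}$ be the parts of $y$. The convex hull of each scaled net contains the ball of radius $1/(2K)$ in its subspace, and $\sum_j2K\|y^{(j)}\|\le2K\sqrt g\,\kappa\epsilon\le1$. So $y$ lies in the convex hull of $\mathcal N$. Since $y\ge0$, the relaxation implies $x^TS(y)x\le1$, and hence $c^Tx=p^TS(y)x\le(p^TS(y)p)^{1/2}=h_F(c)$.
\end{proof}

\section{General Relaxations}\label{sec:general}

For $N,d\ge1$, an {\em $(N,d)$-relaxation\/} is a set $R=\pi(P)\supseteq F$, where $\pi$ is affine and $P$ is defined by $N$ linear matrix inequalities of order at most $d$ and finitely many linear inequalities. The numbers of variables and of linear inequalities are unrestricted. The Shor relaxation of a diagonal reformulation in $N$ variables is an $(N,2)$-relaxation, and so is any second-order cone relaxation whose cones have total dimension $N$.

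\subsection{Curvature of an exact relaxation}

We need the following form of the factorization theorem \cite{Yan,GPT}.

\begin{lemma}\label{lem:factor}
For every $(N,d)$-relaxation $R$ there are semialgebraic functions $\ell_j\ge0$ on $F$, one for each linear inequality, and semialgebraic matrix functions $L_1,\ldots,L_N\succeq0$ on $F$ of order at most $d$, with the following property. If $h_R(c)<\infty$, then there are $\lambda_j\ge0$ and $Z_k\succeq0$ such that
\begin{equation}\label{equ:factor}
h_R(c)-c^Tx=\sum_j\lambda_j\ell_j(x)+\sum_kZ_k\bullet L_k(x)\qquad\forall\ x\in F.
\end{equation}
\end{lemma}

\begin{proof}
Regard the linear inequalities as blocks of order one, and let $z_0$ be in the relative interior of $P$. A vector in the kernel of a block at $z_0$ is in its kernel on all of $P$, hence on the affine hull of $P$. Restricting to this hull and compressing each block to its range at $z_0$ gives a strictly feasible description of $P$. Conic duality then writes $h_R(c)-c^T\pi(z)$, for $z\in P$, as a sum of inner products of the blocks with positive semidefinite multipliers. Substitute a semialgebraic selection $z(x)\in P\cap\pi^{-1}(x)$, which exists by definable choice \cite{vdD}.
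\end{proof}

The next proposition says that, at a generic point, all curvature comes from the matrix blocks. Examining a semialgebraic factorization near a generic point is an idea from Scheiderer's work \cite{Sch18,Sch21}.

\begin{proposition}\label{pro:curv}
Let $R$ be an $(N,d)$-relaxation and $M\subseteq F$ a smooth semialgebraic manifold. For almost every $x\in M$ there are vector spaces $W_1,\ldots,W_N$ of dimension at most $d$, and homogeneous quadratic maps $H_k$ from $W_k$ to the positive semidefinite forms on the tangent space at $x$, with the following property. Whenever $h_R(c)=c^Tx$, the Hessian at $x$ of the function $z\mapsto-c^Tz$ on $M$ is a finite sum of forms $H_k(\xi)$.
\end{proposition}

\begin{proof}
By smooth cell decomposition \cite{vdD}, each $x\in M$ outside a set of lower dimension has a neighborhood in $M$ on which every $L_k$ is $C^2$ and every $\ell_j$ is either positive or identically zero. Fix such an $x$ and put $W_k:=\ker L_k(x)$. For $\xi\in W_k$, the function $\xi^TL_k(\cdot)\xi$ on $M$ is nonnegative and vanishes at $x$. Its Hessian $H_k(\xi)$ at $x$ is therefore well defined and positive semidefinite, and it is quadratic in $\xi$.

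If $h_R(c)=c^Tx$, every term in (\ref{equ:factor}) vanishes at $x$. The terms $\lambda_j\ell_j$ then vanish near $x$, and each $Z_k$ is a sum of matrices $\xi\xi^T$ with $\xi\in W_k$. Take Hessians in (\ref{equ:factor}).
\end{proof}

\subsection{The multipliers given the solution}

The maps $H_k$ may depend on the optimal solution, but not on the multipliers. We now show that the multipliers remain spread out once the solution is known. Let $\mathcal U$ be the open set of $p$ for which the singular values of $\hat J(p)$ lie in $(\frac12,2)$. For $\cI\subseteq\{1,\ldots,m\}$ define
\begin{align*}
M_\cI&:=\{p\in\mathcal U:\ q_i(p)=0\ \ \forall\ i\in\cI,\quad q_i(p)<0\ \ \forall\ i\notin\cI\},\\
B_\cI&:=\{y\ge0:\ \|y\|\le\kappa\epsilon,\quad y_i=0\ \ \forall\ i\notin\cI\}.
\end{align*}
The set $M_\cI$ is a smooth manifold of dimension $n-|\cI|$. Let $\cE$ consist of all objectives $S(y)p$ with $p\in M_\cI$, $y\in B_\cI$ and $|\cI|\ge\beta m$. By Lemma \ref{lem:typical}, $\Prob(\cE)\ge1-e^{-\gamma m}$. By Lemma \ref{lem:cert}, each $c\in\cE$ determines $p$, hence $\cI$, and also $y$ through $J(p)y=c-p$.

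\begin{lemma}\label{lem:law}
Condition on $c\in\cE$ and on $p$. Let $\bar y$ be the conditional mean of $y$, and let $w:=y-\bar y$. There is an absolute constant $\gamma_1>0$ such that, conditionally,
\[
\EE\,e^{u^Tw}\le e^{2\|u\|^2/n}\quad\forall\ u\in\RR^m,\qquad\quad \Prob(\|w\|\le\gamma_1\epsilon)\le e^{-m}.
\]
\end{lemma}

\begin{proof}
Let $T$ be the tangent space of $M_\cI$ at $p$, and let $J_\cI$ consist of the columns of $J(p)$ indexed by $\cI$. The derivative of the injective map $(p,y)\mapsto S(y)p$ sends $(\dot p,\dot y)$ to $S(y)\dot p+J_\cI\dot y$. Since the range of $J_\cI$ is $T^\perp$, this derivative is block triangular, with Jacobian $\det(S(y)_T)\det(J_\cI^TJ_\cI)^{1/2}$. Moreover $\|S(y)p\|^2=\|p\|^2+\|J(p)y\|^2$. By the change of variables formula, the conditional density of $y$ on the convex set $B_\cI$ is proportional to $e^{-\Phi}$, where
\[
\Phi(y):=\tfrac n2\|J(p)y\|^2-\log\det S(y)_T.
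\]
As $\log\det$ is concave, $\nabla^2\Phi\succeq\frac n4I$. A density $e^{-\Phi}$ on a convex set with $\nabla^2\Phi\succeq aI$ satisfies $\EE e^{u^T(y-\EE y)}\le e^{\|u\|^2/(2a)}$ \cite{BL}. This is the first claim.

For the second, use $|\log(1+s)-s|\le s^2$ for $|s|\le\frac12$. On $B_\cI$,
\[
|\Phi(y)|\le2n\|y\|^2+|\tr A(y)|+mK\|y\|+\|A(y)\|_F^2=O(m).
\]
A ball of radius $t\kappa\epsilon$ in $\RR^\cI$ has $(2t)^{|\cI|}$ times the volume of $B_\cI$. For $t\le\frac12$ its probability is thus at most $e^{O(m)}(2t)^{\beta m}$, which is at most $e^{-m}$ for a small absolute $t$.
\end{proof}

\subsection{The lower bound}

The last step resembles the proof that a polytope squeezed between two balls has many vertices; see \cite{CP}.

\begin{theorem}\label{the:lower}
Every $(N,d)$-relaxation is exact with probability at most
\[
O(N9^d)\exp\left(-\frac{\gamma m^2}{K^2n}\right).
\]
\end{theorem}

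\begin{proof}
Since $m^2/(K^2n)\le m$, we may condition on $c\in\cE$ and on $p\in M_\cI$. Apply Proposition \ref{pro:curv} to $M:=\{p'/\|p'\|:p'\in M_\cI\}$. Almost surely its conclusion holds at $x:=p/\|p\|$. The tangent space $V$ of $M$ at $x$ has codimension $|\cI|+1$. For $z\in M$ we have $z^TS(y)z=1$, so
\[
\|p\|-c^Tz=\tfrac12\|p\|\,(z-x)^TS(y)(z-x).
\]
Thus, if the relaxation is exact for $c$, then $S(y)_V$ is a sum of forms $H_k(\xi)$.

If $\tr H_k(\xi_0)=0$, positive semidefiniteness gives $H_k(\xi+\xi_0)=H_k(\xi)$ for all $\xi$. Passing to a quotient, we may assume that $(\tr H_k(\xi))^{1/2}$ is a Euclidean norm on $W_k$. Choose a $\frac14$-net of its unit sphere with at most $9^d$ points. Let $\mathcal H$ consist of the forms $H_k(\xi)$ at all net points, together with $S(\bar y)_V/\tr S(\bar y)_V$. These forms depend only on $p$, are positive semidefinite, and have trace one. So for $H\in\mathcal H$ the linear functional $w\mapsto A(w)_V\bullet H$ has norm at most $K$.

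Put $t:=\gamma_1^2\epsilon^2/10$. By Lemma \ref{lem:law}, outside an event of probability at most
\begin{equation}\label{equ:fail}
e^{-m}+2(N9^d+1)\exp\big(-nt^2/(8K^2)\big),
\end{equation}
we have $\|w\|^2>10t$ and $|A(w)_V\bullet H|\le t$ for all $H\in\mathcal H$. The norm of a quadratic form is at most twice its largest absolute value on a $\frac14$-net. Hence $|A(w)_V\bullet H_k(\xi)|\le2t\tr H_k(\xi)$ for all $k$ and $\xi$. Exactness and (\ref{equ:restrict}) would now give
\[
5tn<\|A(w)_V\|_F^2=A(w)_V\bullet\big(S(y)_V-S(\bar y)_V\big)\le2t\tr S(y)_V+t\tr S(\bar y)_V\le\tfrac92tn,
\]
a contradiction. So (\ref{equ:fail}) bounds the probability of exactness, and $n\epsilon^4=m^2/n$.
\end{proof}

\section{Random QCQPs}\label{sec:random}

We consider two models in which $A_1,\ldots,A_m$ are independent of each other and of $c$. In the {\em GOE model}, $A_i=(G_i+G_i^T)/\sqrt{2n}$, where $G_i$ has independent standard Gaussian entries. In the {\em Gaussian-eigenvalue model}, $A_i=Q_iD_iQ_i^T$, where $D_i$ is diagonal with independent standard Gaussian entries, as in \cite{BY}, and $Q_i$ is an independent Haar orthogonal matrix. Let $N^*$ be the least number of variables in a diagonal reformulation whose Shor relaxation is exact with probability at least $\frac12$ over $c$.

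\begin{theorem}\label{the:random}
There is an absolute constant $\alpha>0$ such that, in the GOE model with $m\to\infty$ and $m\le\alpha n$, the matrices have the following properties with probability tending to $1$.
\begin{enumerate}
\item[(i)] The relaxation (\ref{equ:shor}) is exact with probability at least $1-e^{-\gamma m}$.
\item[(ii)] $\gamma\exp(\gamma m^2/n)\le N^*\le mn\exp(O(1+m^2/n))$.
\item[(iii)] Every $(N,d)$-relaxation is exact with probability at most $O(N9^d)\exp(-\gamma m^2/n)$.
\end{enumerate}
The same holds in the Gaussian-eigenvalue model for $m\le\alpha n/\log n$, with $m^2/n$ multiplied by $\log n$ in the upper bound on $N^*$ and divided by $\log n$ elsewhere.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:cert}--\ref{lem:typical} and Theorems \ref{the:upper}--\ref{the:lower}, it suffices to verify Assumptions \ref{ass:op}--\ref{ass:frob} with high probability, with $K=O(1)$ in the first model and $K=O(\sqrt{\log n})$ in the second. Assumption \ref{ass:size} then holds for small $\alpha$.

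The traces are independent centered Gaussians of variance $2$ or $n$, so $\sum_i(\tr A_i)^2\le2mn$ with high probability. Let $\Gamma$ be the Gram matrix $(A_i\bullet A_j)$. In the GOE model, $\sqrt{n/2}\,A_i$ is a standard Gaussian vector of dimension $n(n+1)/2$. The singular value bounds for tall Gaussian matrices give $\|\Gamma/n-I\|\to0$ in probability. In the other model, $\|A_i\|_F^2$ is $\chi^2_n$ and $\EE(A_i\bullet A_j)^2=3n/(n+2)$ for $i\ne j$. Thus $\EE\|\Gamma/n-I\|_F^2\le5m/n\to0$. This proves Assumption \ref{ass:frob}.

With high probability $\max_i\|A_i\|\le K_0$, where $K_0=3$ or $K_0=3\sqrt{\log n}$, respectively. Condition on the eigenvalues. In both models the eigenvectors are Haar distributed. For a fixed unit vector $v$, concentration on the sphere shows that the variables $v^TA_iv-\tr A_i/n$ are independent, centered and sub-Gaussian with parameter $O(K_0/\sqrt n)$. A union bound over $\frac14$-nets for $v$ and $y$, with at most $9^{n+m}$ pairs, gives $\|A(y)-(\tr A(y)/n)I\|=O(K_0)\|y\|$ for all $y$. Finally $|\tr A(y)|/n\le2\|y\|$, which proves Assumption \ref{ass:op}.
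\end{proof}

In the GOE model, $N^*$ is therefore polynomial in $n$ if and only if $m=O(\sqrt{n\log n})$. In the Gaussian-eigenvalue model it is polynomial for $m=O(\sqrt n)$ and superpolynomial once $m/(\sqrt n\log n)\to\infty$.

\subsection{The size of the gap}

Theorem \ref{the:random} leaves open the possibility that a small relaxation errs only negligibly. We exclude this when $m$ is proportional to $n$. Linear inequalities must now be counted, since enough of them approximate any convex body. For scale, $h_F(c)$ lies in $[\frac34,\frac54]$ with high probability.

\begin{theorem}\label{the:gap}
Fix $\alpha_0\in(0,\alpha]$ and consider the GOE model with $m=\lfloor\alpha_0n\rfloor$. With probability tending to $1$, the matrices have the following property. If $R$ is an $(N,d)$-relaxation with at most $N$ linear inequalities and $r:=d\log(Nn)\le n^{1/40}$, then
\[
\Prob\big(h_R(c)-h_F(c)\ge r^{-19}\big)\ge1-O(n^{-1/10}).
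\]
\end{theorem}

\noindent For linear and second-order cone relaxations of polynomial size, $r=O(\log n)$. We have not optimized the exponents.

The proof replaces the Hessians of Section \ref{sec:general} by Hessians of Gaussian averages. As in \cite{BM}, we view the index in a nonnegative factorization as a random variable, and as in \cite{Faw21,SP}, we bound the degree-two part of each factor. That bound alone is too weak here. We strengthen it with the divergence identity familiar from the proof of Korn's inequality. We first record an elementary fact.

\begin{lemma}\label{lem:info}
Let $b$ be a random vector on a standard probability space $(\Omega,\PP)$. Let $\QQ$ be a probability measure on $\{1,\ldots,\Lambda\}\times\Omega$, with first coordinate $l$. Suppose its density with respect to the product of the uniform measure and $\PP$ is at most $e^{\Delta_0}$, where $\Delta_0\ge1$. Then there is $\Delta=\Delta(l,b)\ge1$ with $\EE_\QQ\Delta^2=O(\Delta_0^2)$ such that every integrable $Y$ on $\Omega$ satisfies
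\[
\EE_\QQ[Y\mid l,b]\le\Delta+\log\EE_\PP[e^Y\mid b].
\]
\end{lemma}

\begin{proof}
Let $\varrho$ be the corresponding marginal density of $(l,b)$, and put $\Delta:=\Delta_0+\max\{0,-\log\varrho\}$. Then $\QQ(\cdot\mid l,b)$ has density at most $e^\Delta$ with respect to $\PP(\cdot\mid b)$, and Jensen's inequality gives the displayed bound. The moment bound follows from $\QQ(\varrho<e^{-t})\le e^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:gap}]
Constants may now depend on $\alpha_0$. We take $n$ large, so that $r\ge\log n$ is large too. Besides Assumptions \ref{ass:op}--\ref{ass:size} with $K=O(1)$, we use only the property
\begin{equation}\label{equ:expander}
\Big\|\sum_iA_iUA_i-\frac mn(\tr U)I\Big\|_F\le n^{3/4}\|U\|_F\qquad\text{for all symmetric }U.
\end{equation}
It holds with high probability. Indeed, $\EE A_iUA_i=((\tr U)I+U)/n$. For symmetric matrices $B_i$ of order $n^2$ and independent random signs, $\EE\|\sum\pm B_i\|\le(2\log(2n^2)\sum\|B_i\|^2)^{1/2}$ \cite{Tro}. Symmetrization then gives $\EE\|\sum_i(A_i\otimes A_i-\EE A_i\otimes A_i)\|=O(\sqrt{n\log n})$, and Markov's inequality applies.

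Intersect $R$ with the unit ball, at the cost of $n$ blocks of order two and one linear inequality. This does not increase the gap $h_R-h_F$, and makes it $2$-Lipschitz, so its variance is at most $4/n$. By Chebyshev's inequality it suffices to show that its mean is at least $r^{-18}/2$. Put
\[
\theta:=r^{-3},\qquad\rho:=\theta^2,\qquad\sigma:=\rho/\sqrt n,\qquad\delta:=\theta\sigma,\qquad\text{so that}\quad\delta^2n=r^{-18}.
\]

{\em Step 1: localization.} For $c\in\cE$ let $t:=\hat q(p):=(\|p\|^2,q(p))$, with entries $t_0,\ldots,t_m$. Let $\tilde p$ be $p$ plus an independent $N(0,\sigma^2I)$ vector. Consider the event that $c\in\cE$, that $\|p-\tilde p\|\le4\rho$, and that there is a point $p_0$ with $\hat q(p_0)=t$, $\|p_0-\tilde p\|\le2\rho$ and all singular values of $\hat J(p_0)$ in $[\frac34,\frac54]$. By Lemma \ref{lem:typical} this event has probability $1-o(1)$, because $p_0=p$ usually qualifies.

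Condition on this event and on $(t,\tilde p)$, and call the resulting law $\PP$. Fix $p_0$ as a function of $(t,\tilde p)$. Note that $t$ determines $\cI$, and that the law of $y$ given $p$ is still that of Lemma \ref{lem:law}. It suffices to derive a contradiction from
\begin{equation}\label{equ:suppose}
\EE_\PP[h_R(c)-h_F(c)]\le\delta^2n.
\end{equation}

Let $V:=\ker\hat J(p_0)^T$, let $\Pi$ be the orthogonal projection onto $V$, and let $\Theta(p):=(\hat q(p),\Pi(p-p_0))$. The map $\Theta$ is quadratic. Its derivative at $p_0$, the inverse of that derivative, and its second derivative all have operator norm $O(1)$. By the inverse function theorem, $\Theta$ is invertible on a ball of constant radius about $p_0$ inside $\mathcal U$, and the first three derivatives of its inverse are $O(1)$. For $a\in V$ in a ball of constant radius put
\[
\phi(a):=\Theta^{-1}(t,a)=p_0+a+\psi(a),\qquad\psi(a)\in V^\perp,\quad\|\psi(a)\|=O(\|a\|^2).
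\]
Compose $\phi$ with a smooth radial map of $V$ into this ball that is the identity on the ball of half the radius. We may thus assume that $\phi$ maps all of $V$ into $\{\hat q=t\}$, with its first three derivatives $O(1)$. Under $\PP$ we have $p=\phi(a)$, where $a:=\Pi(p-p_0)$ has norm $O(\rho)$.

Let $\tilde a:=\Pi(\tilde p-p_0)$. We claim that
\begin{equation}\label{equ:dom}
\text{the $\PP$-law of $a$ has density at most $e^{O(\rho n)}$ with respect to $N(\tilde a,\sigma^2I_V)$.}
\end{equation}
To see this, parametrize $c=S(y)\Theta^{-1}(t,a)$ by $t_0$, $(t_i)_{i\notin\cI}$, $a$ and $y\in B_\cI$. By the block triangular form in Lemma \ref{lem:law}, the Jacobian matrix and its inverse have norm $O(1)$. When $a$ moves by $O(\rho)$, this matrix and $c$ change by $O(\rho)$ in norm. So the determinant and the Gaussian density of $c$ change by factors $e^{O(\rho n)}$, and the same is true after integrating over $y$. Conditioning on $\tilde p$ contributes the factor $\exp(-\|\phi(a)-\tilde p\|^2/(2\sigma^2))$, where
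\[
\|\phi(a)-\tilde p\|^2=\|a-\tilde a\|^2+\|\tilde p-p_0-\tilde a\|^2+O(\rho^3)
\]
and $\rho^3/\sigma^2=\rho n$. Finally, the support of $a$ contains the ball $\|a-\tilde a\|\le2\rho$, whose Gaussian measure is at least $\frac12$. This proves (\ref{equ:dom}).

{\em Step 2: a test that detects curvature.} Extend $\PP$ by independent standard Gaussian vectors $g',g$ in $V$. With $w$ as in Lemma \ref{lem:law}, define
\begin{gather*}
b:=a+\delta g',\qquad z:=b+\delta g,\qquad \tau:=(gg^T-I_V)\bullet A(w)_V,\\
s(z,c):=\delta^2n+h_R(c)-c^T\phi(z)/\sqrt{t_0}.
\end{gather*}
We have $\phi(z)/\sqrt{t_0}\in F$ and $\phi(z)^TS(y)\phi(z)=t_0$ for every $z$. Hence
\[
s=\delta^2n+h_R(c)-h_F(c)+\frac{(\phi(z)-p)^TS(y)(\phi(z)-p)}{2\sqrt{t_0}},
\]
and (\ref{equ:suppose}) gives $\delta^2n\le\EE_\PP s=O(\delta^2n)$.

Differentiating $\phi^TS(y)\phi=t_0$ twice shows that $-(S(y)p_0)^T\phi$ has Hessian $S(y)_V$ at $0$. So $\nabla_z^2s$ is within $O(\rho+\|z\|)$ of $S(y)_V/\sqrt{t_0}$ in operator norm. We integrate by parts in $g$, and then use $\EE_\PP[w\mid p]=0$, inequality (\ref{equ:restrict}) and Lemma \ref{lem:law}:
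\begin{equation}\label{equ:signal}
\EE_\PP[s\tau]=\delta^2\,\EE_\PP[\nabla^2_zs\bullet A(w)_V]\ge\delta^2\Big(\tfrac12\EE_\PP\|A(w)_V\|_F^2-O(\rho n)\Big)\ge\gamma\delta^2n.
\end{equation}

{\em Step 3: a nonnegative factorization.} In (\ref{equ:factor}), treat the scalar terms as blocks of order one, and write each $Z_k$ as a sum of at most $\max\{d,2\}$ matrices $\xi\xi^T$, chosen semialgebraically in $c$. The left side of (\ref{equ:factor}) is $O(1)$. So each $\xi$ lies in a ball of radius $O(1)$ for the seminorm $\sup_{x\in F}(\xi^TL_k(x)\xi)^{1/2}$, taken on the subspace where it is finite. Round $\xi$ to a net of this ball of mesh $(Nn)^{-6}$, which needs only $e^{O(r)}$ points. Including one term for the constant $\delta^2n$, we obtain
\[
\tilde s(z,c)=\sum_{l=1}^\Lambda f_l(z)\lambda_l(c),\qquad|\tilde s-s|\le n^{-2},\qquad\Lambda=e^{O(r)},
\]
with $f_l$ and $\lambda_l$ bounded, measurable and nonnegative. Adding a tiny constant, we may assume that each $f_l$ is bounded away from zero.

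Let $\QQ$ have density $\Lambda f_l(z)\lambda_l(c)/\EE_\PP\tilde s\le e^{O(r)}$ with respect to the product of the uniform measure and $\PP$. Since $\EE_\PP|\tau|=O(\sqrt n)$, the rounding error is negligible in (\ref{equ:signal}), and therefore
\begin{equation}\label{equ:Qsignal}
\EE_\QQ\tau\ge\gamma.
\end{equation}

{\em Step 4: conditional moments.} Write $\|\cdot\|_k$ for norms in $L^k(\QQ)$, and $\partial:=\delta\nabla_b$. Let $u_l(b):=\log\EE_gf_l(b+\delta g)$, where $g$ is standard Gaussian. Let $\mu_l$ be the Lebesgue density of $b$ under $\QQ$ given $l$. Define
\[
v:=\partial u_l,\qquad U:=\partial^2u_l,\qquad\zeta:=\partial\log\mu_l.
\]
The density $\mu_l(b)$ is proportional to $e^{u_l(b)}\,\EE_\PP[\lambda_l(c)e^{-\|b-a\|^2/(2\delta^2)}]$, with $b$ held fixed. Differentiating under the integrals gives
\[
\EE_\QQ[g\mid l,b]=v,\qquad\EE_\QQ[gg^T-I_V\mid l,b]=U+vv^T,\qquad\zeta=v-\EE_\QQ[g'\mid l,b].
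\]
Under $\PP$ given $b$, the vector $g$ is standard Gaussian and $w$ obeys the exponential moment bound of Lemma \ref{lem:law}. Apply Lemma \ref{lem:info} to linear functions of $g$ and of $w$. Apply it also to $\frac14(gg^T-I_V)\bullet B$ for symmetric $B$ with $\|B\|_F=1$, whose exponential moment is $O(1)$. We obtain $\|v\|^2=O(\Delta)$, $\|U\|_F=O(\Delta)$ and $\|\EE_\QQ[w\mid l,b]\|^2=O(\Delta/n)$, where $\|\Delta\|_2=O(r)$.

Next apply Lemma \ref{lem:info} to the $\QQ$-law of $(l,a,g')$, using the reference measure under which $a\sim N(\tilde a,\sigma^2I_V)$ and $g'$ is an independent standard Gaussian. By (\ref{equ:dom}) we may take $\Delta_0=O(r+\rho n)=O(\theta^2n)$. Under the reference measure, $g'$ given $b$ is Gaussian with covariance at most $I_V$ and mean $\delta(b-\tilde a)/(\sigma^2+\delta^2)$. Moreover $\|b-\tilde a\|\le4\rho+\delta\|g'\|$, and $\|g'\|_4=O(\sqrt n)$ because $\QQ$ has density at most $e^{O(r)}$. Hence $\|\zeta\|_4=O(\theta\sqrt n)$, and
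\[
\omega:=\big\|\,\|\zeta\|\,\|v\|\,\big\|_2=O(\theta\sqrt{nr})=O(\sqrt n\,r^{-5/2}).
\]

Extend $U$ by zero on $V^\perp$, and let $\Xi:=(\sum_i(A_i\bullet U)^2)^{1/2}$. The density of $\QQ$ is a product, so $g$ and $w$ are independent given $(l,b)$. Therefore
\begin{equation}\label{equ:noise}
\EE_\QQ\tau\le\EE_\QQ\big[\|\EE_\QQ[w\mid l,b]\|\,(\Xi+K\|v\|^2)\big]=O\big(\sqrt{r/n}\,(\|\Xi\|_2+r)\big).
\end{equation}

{\em Step 5: integration by parts.} For a symmetric operator $B$ on $V$, the third derivatives of $u_l$ cancel in the identity
\[
\partial\cdot\big((B\bullet U)Bv-BUBv\big)=(B\bullet U)^2-\tr(BUBU).
\]
The derivatives of $u_l$ are bounded, while $\mu_l$ and its gradient have Gaussian decay. Integrating against $\mu_l$ and averaging over $l$ gives
\begin{equation}\label{equ:korn}
\EE_\QQ(B\bullet U)^2=\EE_\QQ\big[\tr(BUBU)-(\zeta^TBv)(B\bullet U)+\zeta^TBUBv\big].
\end{equation}
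For $B=I_V$ this yields $\|\tr U\|_2^2\le O(r^2)+\omega\|\tr U\|_2+O(\omega r)$, so $\|\tr U\|_2=O(r+\omega)$.

Now sum (\ref{equ:korn}) over $B=(A_i)_V$. By (\ref{equ:expander}) and Assumption \ref{ass:op}, the three terms on the right satisfy
\begin{gather*}
\sum_i\tr(A_iUA_iU)\le(\tr U)^2+n^{3/4}\|U\|_F^2,\qquad
\Big|\sum_i(\zeta^TA_iv)(A_i\bullet U)\Big|\le K\|\zeta\|\|v\|\,\Xi,\\
\sum_i\zeta^TA_iUA_iv=U\bullet\big(J(\zeta)J(v)^T\big)\le\sqrt m\,K^2\|\zeta\|\|v\|\|U\|_F.
\end{gather*}
It follows that
\[
\|\Xi\|_2^2=O\big(n^{3/4}r^2+\omega^2+\sqrt n\,r\omega\big)=O(nr^{-3/2}).
\]
Then (\ref{equ:noise}) gives $\EE_\QQ\tau=O(r^{-1/4})$, which contradicts (\ref{equ:Qsignal}) for large $n$.
\end{proof}

We conjecture that, in the setting of Theorem \ref{the:gap}, the gap of every second-order cone relaxation of polynomial size is bounded below by a constant. Our proof loses logarithmic factors because it works in a neighborhood whose radius shrinks with $r$. We also do not know the least block order that permits exactness with polynomially many blocks when $\sqrt{n\log n}\ll m\ll n$. Theorem \ref{the:random} shows that it is $\Omega(m^2/n)$.

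\end{document}
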